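# A Formula for the Primal Optimizer in Nonsmooth Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** When the utility function is not strictly concave, the dual minimizer only confines the optimal terminal wealth to a random interval. Westray and Zheng showed that neither the budget equation nor a deterministic mixture of the endpoints locates it. We show how to locate it in their setting: a semimartingale market with an equivalent local martingale measure, Inada and asymptotic elasticity conditions, and a finite dual value. From the dual minimizer we define two barrier processes and prove that they admit a pair of hedges. For any such pair, an explicit path dependent weight mixes the endpoints into a primal optimizer and the hedges into an optimal strategy. The utility function is never smoothed. When prices are continuous the hedges are unique, the lower barrier is a superhedging price, and the optimal wealth processes are exactly those that start from the given capital and stay between the barriers. In that case the formula also gives a necessary and sufficient condition for uniqueness.

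**Keywords** Nonsmooth utility maximization · Convex duality · Superhedging · Balayage formula

**Mathematics Subject Classification (2020)** 91G10 · 49J52 · 60G44

**JEL Classification** C61 · G11

## 1 Introduction

Much of the appeal of duality in portfolio choice comes from one formula. If the utility function $U$ is smooth and strictly concave, then a solution $Y_*$ of the dual problem gives the optimal terminal wealth as $X_*=-\tilde U'(Y_*)$, where $\tilde U$ is the conjugate of $U$; see Kramkov and Schachermayer [11].

If $U$ has linear pieces, the formula becomes the inclusion $X_*\in-\partial\tilde U(Y_*)=[X^-,X^+]$. Deelstra, Pham and Touzi [7] and Bouchard, Touzi and Zeghal [4] obtain an optimal selection from this interval by smoothing and passing to a limit. Existence can also be proved by abstract convex analysis, as in Westray and Zheng [18] and Larsen and Žitković [14], or in Cvitanić and Karatzas [6] for hypothesis testing. These arguments do not say which selection is optimal. Bichuch and Sturm [3] identify the optimizer when $Y_*$ has no atoms, in which case the interval is almost surely a point.

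A conjecture of Ocone, recorded in [7], suggested that any selection with the correct dual price would do. Westray and Zheng [19] disproved it in a market with continuous prices. They also showed that the optimizer need not be a deterministic combination of $X^-$ and $X^+$. This leaves open the question behind the conjecture: how does one pass from the dual solution to a primal one without solving approximating problems?

We answer this question under the assumptions of [19]. We extend $X^-$ and $X^+$ backwards in time to barriers $L\le R$, defined by formulas involving only the dual minimizer and the martingale measures. Each barrier has a hedge. The lower hedge releases cash and the upper one absorbs it. Theorem 2.5 shows that
$$X_*=(1-\lambda_T)X^-+\lambda_TX^+$$
is optimal, where $\lambda$ is an explicit functional of the two cash flows and the width $R-L$.

When prices jump, the hedges are specified by linear conditions. We prove by compactness that these have a solution, and any solution may be used. When prices are continuous, no choice remains, because the hedges are read off from the covariations of the barriers with the price. For such markets Theorem 2.6 describes all optimizers and decides whether there is only one. In the counterexample of [19] the formula returns the optimizer found there by direct maximization.

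Two older ideas underlie the construction. The separation of a supermartingale from a submartingale by a martingale goes back to Jouini and Kallal [9] and Choulli and Stricker [5]. Proposition 3.5 is an explicit result of this kind for stochastic integrals. Its proof rests on Lemma 3.4, which combines the multiplicative systems of Azéma [1] and Meyer [16] with the balayage formula of Azéma and Yor (see [17, Section VI.4]).

Section 2 introduces the barriers and states the results. Section 3 constructs the optimizer in a general market. Section 4 treats continuous prices and gives two examples.

## 2 Nonsmooth Utility Maximization and the Selection Problem

We fix a finite horizon $T$ and a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Discounted prices form an $\mathbb R^d$-valued semimartingale $S$, and $\mathcal M$ is its set of equivalent local martingale measures.

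A *wealth process on* $[t,T]$ has the form $X_s=X_t+\int_t^sH\,dS$, with $X_t$ an $\mathcal F_t$-measurable random variable. It is *admissible* if it is nonnegative. When no interval is mentioned, $t=0$. We write $H\cdot S$ for the stochastic integral. Let $\mathcal X(x)$ be the set of nonnegative random variables dominated by the terminal value of an admissible wealth process starting at $x$, and put
$$\mathcal Y(y):=\{Y\ge0:\ \mathbb E[XY]\le y\text{ for all }X\in\mathcal X(1)\}.$$
With $\tilde U(y):=\sup_{x>0}\{U(x)-xy\}$, the primal and dual problems are
$$u(x):=\sup_{X\in\mathcal X(x)}\mathbb E[U(X)],\qquad w(x):=\inf_{y>0}\ \inf_{Y\in\mathcal Y(y)}\big(\mathbb E[\tilde U(Y)]+xy\big).$$
The initial capital $x>0$ is fixed. The following assumptions, taken from [19], hold throughout.

**Assumption 2.1** The function $U:\mathbb R_+\to\mathbb R_+$ is concave and increasing, with $U(0)=0$ and $U(\infty)=\infty$. Its slope tends to $\infty$ at $0$ and to $0$ at $\infty$.

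**Assumption 2.2** $\displaystyle\limsup_{y\to0}\ \sup_{z\in\partial\tilde U(y)}|z|y/\tilde U(y)<\infty$.

**Assumption 2.3** $\mathcal M\ne\emptyset$ and $w(x)<\infty$.

By [4, Theorem 3.2], the dual problem has a minimizer $(y_*,Y_*)$ with $y_*>0$. We fix one, and use no other part of that theorem. Since $\tilde U(0)=\infty$, we have $Y_*>0$. Write
$$-\partial\tilde U(Y_*)=[X^-,X^+],\qquad 0<X^-\le X^+<\infty .$$
Assumption 2.2 gives a constant $a$ such that $\tilde U(y/2)\le a(1+\tilde U(y))$ for all $y$. Together with convexity, this yields
$$\mathbb E[\tilde U(Y_*/2)]<\infty,\qquad \mathbb E[Y_*X^+]<\infty. \tag{2.1}$$

The selection problem is to find a random variable $\xi$ satisfying the three conditions of [19],
$$\text{(I) }\xi\in\mathcal X(x),\qquad\text{(II) }X^-\le\xi\le X^+,\qquad\text{(III) }\mathbb E[\xi Y_*]=xy_* .$$
Recall that $U(\xi)\le\tilde U(Y_*)+\xi Y_*$, with equality exactly under (II). Hence any such $\xi$ is optimal, and once one exists, every optimizer satisfies (I)–(III).

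### 2.1 Barriers and Hedges

By [11, Proposition 3.1], there is a supermartingale $Y$ with $Y_0=y_*$ and $Y_T\ge Y_*$ such that $YX$ is a supermartingale for every admissible wealth process $X$. As $\tilde U$ is strictly decreasing, minimality forces $Y_T=Y_*$. For $\xi$ satisfying (II), define the càdlàg process
$$p_t(\xi):=\mathbb E[Y_T\xi\mid\mathcal F_t]/Y_t .$$

Let $\mathcal Q_t$ be the set of conditional densities $\frac{d\mathbb Q}{d\mathbb P}\big/\mathbb E[\frac{d\mathbb Q}{d\mathbb P}\mid\mathcal F_t]$ with $\mathbb Q\in\mathcal M$. It is convex and stable under pasting along sets in $\mathcal F_t$. For $c\in\mathbb R$ and $q\in\mathcal Q_t$, consider the signed density
$$K=K_t^{c,q}:=(1-c)\,Y_T/Y_t+c\,q .$$
The *barriers* are
$$L_t:=\operatorname*{ess\,sup}_{c\ge0,\ q\in\mathcal Q_t}\mathbb E[KX^-\wedge KX^+\mid\mathcal F_t],\qquad R_t:=\operatorname*{ess\,inf}_{c\le0,\ q\in\mathcal Q_t}\mathbb E[KX^-\vee KX^+\mid\mathcal F_t]. \tag{2.2}$$
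The first integrand is bounded below, and the second above, by a multiple of $Y_TX^+/Y_t$, so the expectations make sense. Taking $c=0$ gives $L\ge p(X^-)$ and $R\le p(X^+)$. We shall see that both barriers have versions that are semimartingales.

**Definition 2.4** Predictable $S$-integrable processes $H^-,H^+$ form a *hedging pair* if:

- (H1) $C^-:=x+H^-\cdot S-L$ and $C^+:=R-x-H^+\cdot S$ are nondecreasing;
- (H2) $L_-+H^-\Delta S\le R$ and $R_-+H^+\Delta S\ge L$ on $(0,T]$;
- (H3) $H^-=H^+$ on $\{L_-=R_-\}$;
- (H4) $YL+\int Y\,dC^-$ and $YR-\int Y\,dC^+$ are local martingales.

Condition (H2) says that a jump cannot carry the hedge of one barrier beyond the other. Condition (H4) says that the hedges waste no value, as measured by $Y$.

### 2.2 The Weight

Given a hedging pair, set $Z:=R-L$, with the conventions $Z_{0-}=C^\pm_{0-}=0$. Define
$$O_t:=\sum_{s\le t}\max(\Delta C_s^-+\Delta C^+_s-Z_s,0),\qquad C:=C^-+C^+-O .$$
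The process $O$ records the jumps at which the two hedges cross. By (H2) we have $\Delta C^\pm\le Z$, so $C^--O$ and $C^+-O$ are nondecreasing and $\Delta C\le Z$.

Let $g_t:=\sup\{s\le t:Z_{s-}\wedge Z_s=0\}$ be the last time the barriers met. For $g_t\le s\le t$ put
$$\kappa(s,t):=\exp\Big(-\int_s^t\frac{dC^c_v}{Z_v}\Big)\prod_{s<v\le t}\Big(1-\frac{\Delta C_v}{Z_v}\Big), \tag{2.3}$$
where $C^c$ is the continuous part of $C$. Let $\pi_t$ be the probability measure on $[g_t,t]$ with distribution function $\kappa(\cdot,t)$, and write $\pi_t(f):=\int f_s\,\pi_t(ds)$. If $Z_{t-}>0$, the product form of (2.3) shows that $\pi_s$ converges in total variation as $s\uparrow t$. We call the limit $\pi_{t-}$, and set $\pi_{t-}:=0$ if $Z_{t-}=0$.

Let $\beta:=\Delta O/\Delta C$, with $0/0=0$, and let $\gamma$ be an optional density of $d(C^--C^+)$ with respect to $dC$. Since $|d(C^--C^+)|\le dC-dO$, we choose it so that $|\gamma|\le1-\beta$. With the operator $\mathcal Tf:=\beta\,\pi_-(f)$, define
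$$k:=\frac12+\frac12\sum_{j\ge0}(-\mathcal T)^j\gamma,\qquad\lambda_t:=\pi_t(k),\qquad\theta_t:=\pi_{t-}(k). \tag{2.4}$$

**Theorem 2.5** *Suppose that Assumptions 2.1–2.3 hold.*

(i) *The barriers have càdlàg versions, which are semimartingales. They satisfy $L\le R$, $L_0\le x\le R_0$, $L_T=X^-$ and $R_T=X^+$. Every optimal wealth process lies between them.*

(ii) *A hedging pair exists.*

(iii) *For every hedging pair, the series in (2.4) converges absolutely, $\lambda$ and $\theta$ take values in $[0,1]$, and*
$$X:=(1-\lambda)L+\lambda R=x+\big((1-\theta)H^-+\theta H^+\big)\cdot S . \tag{2.5}$$
*The terminal value $X_*=(1-\lambda_T)X^-+\lambda_TX^+$ is a primal optimizer.*

**Theorem 2.6** *Suppose in addition that $S$ is continuous. The filtration is arbitrary.*

(i) *The integrals $H^\pm\cdot S$ are unique, and are determined by $d[S,L]=d\langle S\rangle H^-$ and $d[S,R]=d\langle S\rangle H^+$. Moreover $O=0$ and, with $\alpha:=(1+\gamma)/2=dC^-/dC$,*
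$$\lambda_t=\alpha_{g_t}\,\kappa(g_t,t)+\int_{(g_t,t]}\kappa(s,t)\,\frac{dC^-_s}{Z_s}. \tag{2.6}$$

(ii) *The lower barrier is the superhedging price $L_t=\operatorname{ess\,sup}_{\mathbb Q\in\mathcal M}\mathbb E_{\mathbb Q}[X^-\mid\mathcal F_t]$. The upper barrier is the largest process below $p(X^+)$ that is the sum of a wealth process and an adapted nondecreasing càdlàg process.*

(iii) *A wealth process starting at $x$ is optimal if and only if it stays between $L$ and $R$.*

(iv) *Every optimal wealth process agrees with the process $X$ of (2.5) on $\{X=L\}\cup\{X=R\}$, up to an evanescent set.*

(v) *The primal optimizer is unique if and only if $\int_0^T\mathbf 1_{\{L<X<R\}}\,d\langle S^i\rangle=0$ a.s. for every $i$.*

## 3 Construction of the Optimizer

### 3.1 The Barriers

We use the optional decomposition theorem [8, 10] in the following form. If $\xi\ge0$ and $\sup_{\mathbb Q\in\mathcal M}\mathbb E_{\mathbb Q}[\xi]<\infty$, then $\operatorname{ess\,sup}_{\mathbb Q}\mathbb E_{\mathbb Q}[\xi\mid\mathcal F_t]$ is a wealth process minus an adapted nondecreasing process. Now let $\eta\ge0$ be finite and $\mathcal F_t$-measurable. Applying the theorem to $\xi/(1+\eta)$ shows that $\xi$ can be superhedged admissibly on $[t,T]$ from capital $\eta$ if and only if $\mathbb E[q\xi\mid\mathcal F_t]\le\eta$ for all $q\in\mathcal Q_t$.

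If $X$ is admissible on $[t,T]$, then
$$\mathbb E[Y_{s'}X_{s'}\mid\mathcal F_s]\le Y_sX_s,\qquad t\le s\le s'. \tag{3.1}$$
To see this, hold one unit of cash until $s$, then follow $(X+\varepsilon)/(X_s+\varepsilon)$, and let $\varepsilon\downarrow0$.

The first lemma extends the perturbation argument in [19, Section 3.2], which covers $c=1$ for $L_0$ and $c=0$ for $R_0$.

**Lemma 3.1** $L_0\le x\le R_0$.

*Proof* Let $K=K_0^{c,q}$ with $c\ge0$. For small $\varepsilon>0$, the random variable $Y_*+\varepsilon K$ is a nonnegative combination of $Y_*$ and $q$. It belongs to $\mathcal Y(y_*+\varepsilon)$ and dominates $Y_*/2$. Dual optimality gives
$$\mathbb E\big[\tilde U(Y_*+\varepsilon K)-\tilde U(Y_*)\big]/\varepsilon\ge-x .$$
As $\varepsilon\downarrow0$, the difference quotients decrease to $-(KX^-\wedge KX^+)$. By (2.1) monotone convergence applies, so $\mathbb E[KX^-\wedge KX^+]\le x$.

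For $c\le0$, the same argument with $Y_*-\varepsilon K\in\mathcal Y(y_*-\varepsilon)$ gives $\mathbb E[KX^-\vee KX^+]\ge x$. □

Let $\mathcal I$ be the set of random variables satisfying (II). By (2.1) it is weakly compact in $L^1(Y_T\,d\mathbb P)$. Define
$$\mathcal C_t:=\{\xi\in\mathcal I:\ \mathbb E[q\xi\mid\mathcal F_t]\le p_t(\xi)\text{ for all }q\in\mathcal Q_t\}.$$
We need two other descriptions of this set. For $\xi\in\mathcal I$,
$$\xi\in\mathcal C_t\iff p(\xi)\text{ is a wealth process on }[t,T], \tag{3.2}$$
$$\xi\in\mathcal C_t\iff \mathbb E[(Y_tq-Y_T)\xi]\le0\text{ for all }q\in\mathcal Q_t. \tag{3.3}$$

For (3.2), observe that by (3.1) any admissible superhedge of $\xi$ dominates $p(\xi)$. If it starts from $p_t(\xi)$, then (3.1) forces equality on $[t,T]$.

The same observation gives $\operatorname{ess\,sup}_q\mathbb E[q\xi\mid\mathcal F_t]\ge p_t(\xi)$ for all $\xi\in\mathcal I$. The family in this supremum is directed upwards. Equality therefore holds exactly when $\sup_q\mathbb E[Y_tq\xi]\le\mathbb E[Y_T\xi]$, which is (3.3).

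By (3.2), the sets $\mathcal C_t$ increase with $t$. By (3.3) and Fatou's lemma, they are convex and weakly compact.

**Lemma 3.2** *There is $\hat\xi\in\mathcal C_0$ with $p_0(\hat\xi)=x$. For every $t$ and every $\xi\in\mathcal C_t$ we have $L_t\le p_t(\xi)\le R_t$, and each bound is attained by an element of $\mathcal C_t$.*

*Proof* For $\xi\in\mathcal C_t$,
$$\mathbb E[K\xi\mid\mathcal F_t]=p_t(\xi)+c\big(\mathbb E[q\xi\mid\mathcal F_t]-p_t(\xi)\big).$$
This is at most $p_t(\xi)$ if $c\ge0$ and at least $p_t(\xi)$ if $c\le0$. The two bounds follow.

Let $m$ range over the convex cone $\{c(Y_tq-Y_T):c\ge0,\ q\in\mathcal Q_t\}$. For either sign, the function $\mathbb E[(\pm Y_T+m)\xi]$ is affine in $m$. In $\xi\in\mathcal I$ it is convex, weakly lower semicontinuous and bounded below. The minimax theorem therefore lets us exchange $\min_\xi$ and $\sup_m$. The possible value $+\infty$ does no harm: compactness reduces the claim to finitely many $m$, and the weights obtained by separation can be perturbed to be strictly positive.

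Using (3.3) and optimizing over $\mathcal I$ pointwise, we obtain
$$\min_{\xi\in\mathcal C_t}\mathbb E[Y_T\xi]=\sup_{c\ge0,\,q}\mathbb E[Y_t(KX^-\wedge KX^+)]\le\mathbb E[Y_tL_t],$$
$$\max_{\xi\in\mathcal C_t}\mathbb E[Y_T\xi]=\inf_{c\le0,\,q}\mathbb E[Y_t(KX^-\vee KX^+)]\ge\mathbb E[Y_tR_t],$$
where $\min\emptyset=\infty$ and $\max\emptyset=-\infty$.

At $t=0$, Lemma 3.1 now shows that $\mathcal C_0$ contains one element with $p_0\le x$ and one with $p_0\ge x$. A convex combination gives $\hat\xi$. In particular every $\mathcal C_t$ is nonempty. Since $\mathbb E[Y_T\xi]=\mathbb E[Y_tp_t(\xi)]$, the minimizer and maximizer above attain $L_t$ and $R_t$ respectively. □

*Proof of Theorem 2.5 (i)* Lemma 3.2 and the inclusions $\mathcal C_s\subset\mathcal C_t$ for $s\le t$ show that $YL$ is a supermartingale and $YR$ a submartingale.

Suppose that $\xi\in\mathcal C_s$ for all $s>t$. Letting $s\downarrow t$ and then $n\to\infty$ in $\mathbb E_{\mathbb Q}[\xi\wedge n\mid\mathcal F_s]\le p_s(\xi)$ gives $\xi\in\mathcal C_t$. Thus $\mathcal C_t=\bigcap_{s>t}\mathcal C_s$. By weak compactness, $\mathbb E[Y_tL_t]$ and $\mathbb E[Y_tR_t]$ are right-continuous in $t$. Hence $L$ and $R$ have càdlàg versions, and these are semimartingales because $Y$ and $Y_-$ are strictly positive. At $t=T$ we have $K=1$, which gives the terminal values.

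Finally, $\hat\xi$ satisfies (I)–(III). The optimal wealth processes are therefore the processes $p(\xi)$ with $\xi\in\mathcal C_0$ and $p_0(\xi)=x$. By Lemma 3.2 they lie between $L$ and $R$. □

### 3.2 The Hedges

The next proof follows the discretization approach to the Doob–Meyer theorem, as in [2]. The change of numéraire and of measure is the one used in [12].

**Lemma 3.3** *A hedging pair exists.*

*Proof* Write $\hat X:=p(\hat\xi)=x+\hat H\cdot S$. Let $\Lambda:=Y\hat X$, a strictly positive martingale, and define $d\tilde{\mathbb P}:=(\Lambda_T/\Lambda_0)\,d\mathbb P$. A process $X$ is a wealth process exactly when $X/\hat X$ is its initial value plus a stochastic integral with respect to $\tilde S:=(1,S)/\hat X$. Put
$$\ell:=L/\hat X,\qquad r:=R/\hat X,\qquad\tilde p(\xi):=p(\xi)/\hat X,\qquad b:=\tilde p(X^+).$$
Each $\tilde p(\xi)$ is a $\tilde{\mathbb P}$-martingale.

*Step 1: discretization.* For $t_j=jT2^{-n}$ choose $\xi_j\in\mathcal C_{t_j}$ with $p_{t_j}(\xi_j)=L_{t_j}$, and set
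$$M^n_t:=\ell_0+\sum_j\big(\tilde p_{t\wedge t_{j+1}}(\xi_j)-\tilde p_{t\wedge t_j}(\xi_j)\big).$$
This is a $\tilde{\mathbb P}$-martingale and, by (3.2), an integral with respect to $\tilde S$. On $[t_j,T]$ we have $\ell\le\tilde p(\xi_j)\le r$. It follows that $A^n:=M^n-\ell$ is nondecreasing along the grid and that
$$\ell_-+\Delta M^n\le r. \tag{3.4}$$
Moreover,
$$\tilde{\mathbb E}[A^n_T-A^n_{t_{j-1}}\mid\mathcal F_{t_j}]=\tilde p_{t_j}(\xi_{j-1})-\tilde p_{t_j}(X^-)\le b_{t_j}. \tag{3.5}$$
Thus $\tilde{\mathbb E}[A_T^n]\le b_0$. Using (3.5) at the first grid point where $A^n$ exceeds $a>0$ gives
$$\tilde{\mathbb E}[(A^n_T-a)\mathbf 1_{\{A^n_T>a\}}]\le\tilde{\mathbb E}[b_T\mathbf 1_{\{A^n_T>a\}}].$$
Hence the sequence $(M^n_T)$ is uniformly integrable.

*Step 2: the limit.* Suitable convex combinations of the tails of $(M^n_T)$ converge in $L^1(\tilde{\mathbb P})$. The corresponding martingales then converge in the semimartingale topology to a martingale $M$. By Mémin's theorem [15], the stochastic integrals with respect to $\tilde S$ form a closed set in this topology. So $\hat XM$ is a wealth process.

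The process $A:=M-\ell$ is nondecreasing on the dyadic times, and hence everywhere. Inequality (3.4) passes to the limit and gives $\Delta A\le r-\ell$. Integration by parts yields
$$L=\hat XM-A_-\cdot\hat X-\int\hat X\,dA,\qquad YL+\int Y\hat X\,dA=\Lambda M-A_-\cdot\Lambda .$$
Let $H^-$ be the strategy of the wealth process $\hat XM-A_-\cdot\hat X$. Then $dC^-=\hat X\,dA$ on $(0,T]$, and $H^-$ satisfies its part of (H1), (H2) and (H4).

For $H^+$, choose the $\xi_j$ to attain $R_{t_j}$, start $M^n$ at $r_0$, and set $A^n:=r-M^n$. Then (3.4) becomes $r_-+\Delta M^n\ge\ell$. The conditional expectation in (3.5) becomes $b_{t_j}-\tilde p_{t_j}(\xi_{j-1})\le b_{t_j}$. The rest of the argument is the same, with $R=\hat X(M+A)$.

*Step 3: the set where the barriers meet.* Denote the two processes in (H4) by $m^-$ and $m^+$. Integration by parts gives
$$\begin{aligned}dm^-&=L_-\,dY+Y_-\,d(H^-\cdot S)+d[Y,H^-\cdot S],\\ dm^+&=R_-\,dY+Y_-\,d(H^+\cdot S)+d[Y,H^+\cdot S].\end{aligned} \tag{3.6}$$
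On $\Gamma:=\{L_-=R_-\}$ replace both hedges by $\hat H$, so that (H3) holds.

Since $L\le\hat X\le R$, we have $L_-=\hat X_-=R_-$ on $\Gamma$. This preserves (H2). By (3.6), both $dm^-$ and $dm^+$ now equal $d\Lambda$ on $\Gamma$, which preserves (H4). For any nonnegative semimartingale $V$, the Tanaka–Meyer formula shows that $\mathbf 1_{\{V_-=0\}}\cdot V$ is nondecreasing. Taking $V=\hat X-L$ and $V=R-\hat X$ shows that (H1) is preserved. □

### 3.3 The Weight

Put $N:=(H^+-H^-)\cdot S$, so that $Z=N+C^-+C^+$. Identity (2.5) asks that $D:=X-L$ solve
$$D=(D_-/Z_-)\cdot N+C^-,\qquad0\le D\le Z .$$
This equation is linear, but its coefficient is singular and we have no control over the zero set of $Z$. The next lemma solves such equations without any analysis of that set.

**Lemma 3.4** *Let $Z=N+C\ge0$, where $N$ is a semimartingale with $N_0=0$, and $C$ is adapted, càdlàg and nondecreasing, with $Z_{0-}=C_{0-}=0$. Suppose that $\Delta C\le Z$ and $\mathbf 1_{\{Z_-=0\}}\cdot N=0$. Define $\pi$ from $Z$ and $C$ by (2.3). Then, for every bounded optional process $f$,*
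$$Z_t\,\pi_t(f)=(\pi_-(f)\cdot N)_t+\int_{[0,t]}f\,dC. \tag{3.7}$$

*Proof* Consider the class of $f$ for which $\pi_-(f)$ is predictable and (3.7) holds up to indistinguishability. It is a vector space. By dominated convergence for ordinary and stochastic integrals, it is closed under bounded pointwise limits. The intervals $[0,\sigma)$, with $\sigma$ a stopping time valued in $[0,T]\cup\{\infty\}$, form a $\pi$-system generating the optional $\sigma$-field. It therefore suffices to take $f=\mathbf 1_{[0,\sigma)}$.

Let $\rho$ be the first point of the closed set $\{Z_-\wedge Z=0\}$ in $[\sigma,T]$, with $\rho=\infty$ if there is none. Put $\phi_t:=\pi_t(f)$. Then $\phi=1$ on $[0,\sigma)$ and $\phi=0$ on $[\rho,T]$, while
$$\phi_t=\exp\Big(-\int_\sigma^t\frac{dC^c_v}{Z_v}\Big)\prod_{\sigma\le v\le t}\Big(1-\frac{\Delta C_v}{Z_v}\Big),\qquad\sigma\le t<\rho .$$
Thus $\phi$ is adapted, càdlàg and nonincreasing. With $\phi_{0-}=1$,
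$$d(Z\phi)=\phi_-\,dN+(\phi_-\,dC+Z\,d\phi).$$
The measure in parentheses equals $dC$ on $[0,\sigma)$. It vanishes on $[\sigma,\rho)$ and on $(\rho,T]$.

Its mass at $\rho$ is $\phi_{\rho-}(\Delta C_\rho-Z_\rho)$, which is also zero. Indeed, if $Z_\rho=0$ then $\Delta C_\rho=0$. If $Z_{\rho-}=0$ then $\Delta N_\rho=0$, so $\Delta C_\rho=Z_\rho$.

Finally, $\pi_-(f)=\phi_-\mathbf 1_{\{Z_->0\}}$ is predictable and has the same integral against $N$ as $\phi_-$. □

When $Z$ is continuous and $C$ increases only on $\{Z=0\}$, we have $\pi_t=\delta_{g_t}$, and (3.7) is the balayage formula.

**Proposition 3.5** *Let $L\le R$ be any semimartingales with $L_0\le x\le R_0$, and let $H^\pm$ satisfy (H1)–(H3). Then the series in (2.4) converges absolutely, $0\le k\le1$, and (2.5) holds. Moreover $X_-=(1-\theta)L_-+\theta R_-$ on $(0,T]$.*

*Proof* By (H3) we have $\mathbf 1_{\{Z_-=0\}}\cdot N=0$. Since $\Delta O=\max(-Z_--\Delta N,0)$, the process $O$ does not jump on $\{Z_-=0\}$. Hence Lemma 3.4 applies to the decomposition $Z=(N+O)+C$, and $\mathcal T1=\beta$.

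The operator $\mathcal T$ is positive and $|\gamma|\le1-\mathcal T1$. Therefore
$$\sum_{j\ge0}|\mathcal T^j\gamma|\le\sum_{j\ge0}(\mathcal T^j1-\mathcal T^{j+1}1)\le1 .$$
So $f:=2k-1$ is well defined, $|f|\le1$, and $f=\gamma-\mathcal Tf$ by dominated convergence. Consequently
$$k\,dC=\tfrac12\big(dC+dC^--dC^+-\pi_-(f)\,dO\big)=dC^--\theta\,dO .$$
Lemma 3.4 now gives
$$\lambda Z=\theta\cdot(N+O)+C^--\theta\cdot O=\theta\cdot N+C^- .$$
Adding $L=x+H^-\cdot S-C^-$ proves (2.5). The last assertion follows from $(\lambda Z)_-=\theta Z_-$. □

*Remark 3.6* This proof does not use the triviality of $\mathcal F_0$. The proposition can therefore be started at any stopping time $\sigma$, from any $\mathcal F_\sigma$-measurable capital in $[L_\sigma,R_\sigma]$.

*Proof of Theorem 2.5 (ii) and (iii)* Part (ii) is Lemma 3.3. By Proposition 3.5, $X$ is a wealth process starting at $x$ with $0\le L\le X\le R$. So $X_T$ satisfies (I) and (II).

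By (3.6) and the formula for $X_-$,
$$d(YX)=(1-\theta)\,dm^-+\theta\,dm^+ .$$
Thus $YX$ is a nonnegative local martingale. It is dominated by the martingale $Yp(X^+)$, so it is a martingale. This gives (III). □

## 4 Continuous Prices

In Sections 4.1 and 4.2 the process $S$ is continuous, and we fix some $\mathbb Q\in\mathcal M$. Every integral $H\cdot S$ is then a continuous local $\mathbb Q$-martingale.

### 4.1 The Set of Optimizers

*Proof of Theorem 2.6 (i)–(iii)* By (H1), the processes $L-H^-\cdot S$ and $R-H^+\cdot S$ have finite variation. This gives the covariation identities. It also gives uniqueness, because a continuous local martingale of finite variation is constant. Since $\Delta N=0$, we have $O=0$ and $k=\alpha$. On $(g_t,t]$ we have $\pi_t(ds)=\kappa(s,t)\,dC_s/Z_s$, and (2.6) follows.

Next we show that $YX'$ is a local martingale for every wealth process $X'$; compare [13]. In the notation of Lemma 3.3, nonnegative integrals with respect to $\tilde S$ are $\tilde{\mathbb P}$-supermartingales. Apply this to $n\pm(\tilde S^i-\tilde S^i_0)$, stopped when $|\tilde S^i-\tilde S^i_0|$ reaches $n$. It follows that $\tilde S$ is a continuous local $\tilde{\mathbb P}$-martingale, and hence so is $X'/\hat X$. This proves the claim.

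By domination we obtain, for any wealth process $X'$ on $[t,T]$,
$$0\le X'\le p(X^+)\ \text{ and }\ X'_T\ge X^-\quad\Longrightarrow\quad X'=p(X'_T)\ \text{ and }\ X'_T\in\mathcal C_t. \tag{4.1}$$
Together with Theorem 2.5 (i), this proves (iii).

For continuous $S$, Proposition 3.5 needs only (H1). Indeed, (H1) makes $L$ jump downwards and $R$ upwards, which implies (H2). The occupation times formula gives $\mathbf 1_{\{Z_-=0\}}\cdot N=0$, so (H3) can be arranged without changing the integrals.

Let $L'$ be the superhedging price process of $X^-$. Taking $c=1$ in (2.2) gives $L'\le L$, and the optional decomposition supplies a hedge for $L'$. Start Proposition 3.5 for the pair $(L',R)$ at time $t$, from capital $L'_t$. By (4.1) we obtain $\xi\in\mathcal C_t$ with $p_t(\xi)=L'_t$. Lemma 3.2 then gives $L_t\le L'_t$.

Finally, let $R'\le p(X^+)$ be a wealth process plus a nondecreasing process. The barrier $R$ has this form. By the Tanaka–Meyer formula, so does $R\vee R'$. Start Proposition 3.5 for the pair $(L,R\vee R')$ at time $t$, from capital $R_t\vee R'_t$. By (4.1) and Lemma 3.2, $R_t\vee R'_t\le R_t$. This proves (ii). □

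*Remark 4.1* Suppose that $X^+$ is bounded and that $Y_*/y_*$ is the density of a measure in $\mathcal M$. Then $R$ is the subhedging price $\operatorname{ess\,inf}_{\mathbb Q'\in\mathcal M}\mathbb E_{\mathbb Q'}[X^+\mid\mathcal F_t]$. Indeed, by optional decomposition that price is one of the processes in (ii), so it is at most $R$. Conversely, $R$ is a bounded submartingale under every $\mathbb Q'\in\mathcal M$.

### 4.2 Uniqueness

*Proof of Theorem 2.6 (iv)* Let $X'$ be an optimal wealth process. Put $D:=X-L=\lambda Z$ and $D':=X'-L$. Then $0\le D'\le Z$ and $D'=N'+C^-$, where $N'$ is a continuous local $\mathbb Q$-martingale.

Lemma 3.4 applies to this decomposition of $D'$. Write $\pi'$ and $g'$ for the associated measures and last zeros. For optional $f$ with values in $[0,1]$, localization and Fatou's lemma in (3.7) give
$$\mathbb E_{\mathbb Q}[Z_t\pi_t(f)]\le\mathbb E_{\mathbb Q}\int_{[0,t]}f\,dC,\qquad\mathbb E_{\mathbb Q}[D'_t\pi'_t(f)]\le\mathbb E_{\mathbb Q}\int_{[0,t]}f\,dC^-. \tag{4.2}$$
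For a stopping time $\sigma\le t$, stop $D'_\sigma+N'-N'_\sigma$ at its first entry into $(-\infty,0)$ after $\sigma$. The result is a nonnegative local martingale, so
$$\mathbb E_{\mathbb Q}[D'_t\mathbf 1_{\{C^-_t=C^-_\sigma\}}\mid\mathcal F_\sigma]\le D'_\sigma. \tag{4.3}$$

Fix $t$. We show that $E:=\{D_t=0<D'_t\}$ is null. On $E$ we have $Z_t>0$ and $\lambda_t=0$. Continuity of $N$ gives $1-\Delta C/Z=Z_-/Z$, so $\kappa(s,t)>0$ for $s>g_t$. By (2.6), on $E$ we therefore have $C^-_t=C^-_{g_t}$, and either $\alpha_{g_t}=0$ or $\kappa(g_t,t)=0$.

*Case 1: $\alpha_{g_t}=0$.* Since $D'\le Z$, we have $g'_t\ge g_t$. Applying (4.3) at the first zero of $D'$ after each rational time shows that $g'_t=g_t$ a.s. on $E$. As $C^-$ is constant on $[g_t,t]$, it follows that $\pi'_t=\delta_{g_t}$ on $E$. By (4.2),
$$\mathbb E_{\mathbb Q}[D'_t\mathbf 1_{E\cap\{\alpha_{g_t}=0\}}]\le\mathbb E_{\mathbb Q}\int\mathbf 1_{\{\alpha=0\}}\,dC^-=0 .$$

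*Case 2: $\kappa(g_t,t)=0$.* This forces $Z_{g_t}=0$. For integers $m,n\ge1$, put $t_j:=jt/m$ and, for $0\le j\le m$,
$$E_j:=\{g_{t_j}>t_{j-1},\ \ Z_{t_j}\kappa(g_{t_j},t_j)=0,\ \ C_{t_j}\le n\}\in\mathcal F_{t_j}.$$
Consider a point of $E':=E\cap\{\kappa(g_t,t)=0,\ C_t\le n\}$ with $g_t\in(t_{j-1},t_j]$. It belongs to $E_j$ and satisfies $C^-_t=C^-_{t_j}$. By (4.3),
$$\mathbb E_{\mathbb Q}[D'_t\mathbf 1_{E'}]\le\sum_j\mathbb E_{\mathbb Q}[Z_{t_j}\mathbf 1_{E_j}].$$
On $E_j$, the measure $Z_{t_j}\pi_{t_j}$ has no mass at $g_{t_j}$. Hence $Z_{t_j}=Z_{t_j}\pi_{t_j}(f^j)$ there, where $f^j_s$ is the indicator of $\{t_{j-1}<g_s<s\le t_j,\ C_s\le n\}$. By (4.2), the sum is at most
$$\mathbb E_{\mathbb Q}\int\mathbf 1_{\{0<s-g_s<t/m,\ C_s\le n\}}\,dC_s .$$
The integral is bounded by $n$ and tends to zero as $m\to\infty$. So $E'$ is null for every $n$. Thus $E$ is null.

It remains to treat all times at once. Suppose that $D_s=0<D'_s$ on some path. We cannot have $g_s=s$, since then $D_s=\Delta C^-_s=D'_s$. By (2.6), $D$ vanishes on $(g_s,s]$ and $\Delta D'_s=\Delta C^-_s=0$. So $D_r=0<D'_r$ at some rational $r<s$, and this happens only on a null set.

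The argument for the upper barrier is the same, with $R-X$, $C^+$ and $1-\alpha$ in place of $D$, $C^-$ and $\alpha$. □

*Proof of Theorem 2.6 (v)* Suppose that the integrals vanish, and let $X'$ be an optimal wealth process. By the occupation times formula, $d\langle X-X'\rangle$ does not charge $\{X=X'\}$. By (iv), the complement of that set lies in $\{L<X<R\}$, which is not charged by assumption. Hence $X'=X$.

Conversely, suppose that the integral for some $i$ is positive with positive probability. The process $V:=(X-L)\wedge(R-X)$ has no negative jumps. So on each path, $\{V_->0\}$ is open in $(0,T]$ and differs from $\{V>0\}$ by a countable set. There are therefore rationals $r<r'$ and $\delta>0$ such that, with positive probability, $V>\delta$ on $[r,r']$ and $S^i$ is not constant there. Let
$$\sigma:=\inf\{s\ge r:V_s\le\delta\text{ or }|S^i_s-S^i_r|\ge\delta\}\wedge T .$$
Add to $X$ one share of $S^i$ on $(r,\sigma]$. The resulting wealth process stays between the barriers up to and including time $\sigma$. By Remark 3.6 it can be continued between them until $T$, and by (iii) it is then optimal. It differs from $X$. Its terminal value differs too, because every optimal wealth process $X'$ equals $p(X'_T)$. □

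### 4.3 Two Examples

Both examples use the utility function of [19]. It equals $2\sqrt x$ on $[0,1]$, $x+1$ on $[1,5]$, and $2\sqrt{x-4}+4$ on $[5,\infty)$.

**Example 4.2** In the counterexample of [19], $x=1$ and a coin is tossed. On tails the stock stays at $1$. On heads it moves continuously until it reaches $4$ or $1/4$. To match our setting, we toss the coin at a positive time and make the horizon finite by a deterministic time change.

The interval $[X^-,X^+]$ is the single point $1/256$ if $S_T=1/4$, and is $[1,5]$ otherwise. After the toss the market is complete, and on heads the risk neutral probability of reaching $4$ is $1/5$. Theorem 2.6 and Remark 4.1 give the following values.

| | $L$ | $R$ | $\lambda$ |
|---|---|---|---|
| Before the toss | $1$ | $321/320$ | $0$ |
| At the toss, tails | $1$ | $5$ | $0$ |
| At the toss, heads | $65/320$ | $321/320$ | $255/256$ |

On heads, the weight is $\Delta C^-/Z$. After the toss $C^-$ and $C^+$ are constant. On $\{S_T=4\}$ we therefore obtain
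$$X_*=1+4\cdot\frac{255}{256}=\frac{319}{64},$$
and on tails $X_*=1$. This is the optimizer computed in [19]. On heads, $X$ lies strictly between the barriers while the stock moves. By Theorem 2.6 (v) the optimizer is not unique, which confirms the possibility raised in [19, Remark 3.1].

**Example 4.3** When prices jump, the signed densities in (2.2) cannot be dispensed with. Take one period with $\Delta S\in\{-1,1,2\}$ and $x=3/2$. The payoff $x-\Delta S/2=(2,1,1/2)$ has marginal utility $Y_*=(1,1,\sqrt2)$. Choose strictly positive probabilities such that $\mathbb E[Y_*\Delta S]=0$. Then (I)–(III) hold with $y_*=\mathbb E[Y_*]$, so $Y_*$ is dual optimal, and
$$X^-=(1,1,1/2),\qquad X^+=(5,5,1/2).$$
The claim $X^-$ is superhedged by one unit of cash. However, an affine function of $\Delta S$ that equals $1/2$ at $2$ and is at least $1$ at $1$ must be at least $3/2$ at $0$. By Lemma 3.2, $L_0=3/2$. Thus Theorem 2.6 (ii) fails without continuity.
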